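# The Horizon Cost of Best-Responding to a Known Markov Opponent Is log\* H

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-homogeneous tabular MDP with bounded total reward, the number of episodes needed for learning does not grow with the horizon $H$. We ask whether this remains true when the learner shares the environment with a player it cannot control. We study time-homogeneous tabular Markov games with unknown dynamics and expected remaining absolute reward at most one. The opponent follows a fixed, known policy, and its actions are observed.

Against a Markov opponent, whose behavior may depend on the state and the time step, horizon-free learning is impossible. Finding an $\epsilon$-best response can require $\Omega(\log^* H/\epsilon)$ episodes in a game with ten states, where $\log^*$ is the iterated logarithm. This dependence on $H$ is tight: with $S$ states and $A$ and $B$ actions, $\tilde O\big(S^2AB/\epsilon^2+S^4A^3B^3(S+\log^*H)/\epsilon\big)$ episodes suffice, with no further dependence on $H$. If the opponent has $W$ memory states, the worst-case cost at fixed game size and accuracy gains a term $\min\{W,\log H\}$, up to factors polylogarithmic in that term. The upper bound extends to learning within any known closed class of finite-memory policies. It rests on a variation inequality for martingales of finite-state chains that does not depend on the length of the chain.

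## 1. Introduction

Jiang & Agarwal (2018) asked whether long horizons make reinforcement learning harder once the total reward is normalized. For time-homogeneous tabular MDPs, the number of episodes can be bounded independently of $H$ (Li et al., 2022; Zhang et al., 2022; Zhou et al., 2026). Li & Yang (2023) took the question to noisy rewards and to two-player games in self-play.

In all these works the learner controls every action. Having reached a poorly known state, it can switch to a stationary policy and collect many samples there. A learner facing another agent has no such freedom.

This issue already arises inside the algorithm of Li & Yang (2023). To evaluate a strategy, they freeze one player and apply their MDP theorem to the other (their Appendix F.2). But if the frozen policy depends on the time step, the induced MDP is no longer time-homogeneous. This leaves a basic question: *how many episodes does it take to best-respond to a fixed opponent?*

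We determine the dependence on the horizon when the opponent's policy is known, its actions are observed, and the rewards satisfy expected boundedness. Our contributions are as follows.

1. **Horizon-free learning is impossible.** In the worst case, $\Omega(\log^*H/\epsilon)$ episodes are needed to find an $\epsilon$-best response or to estimate its value. This holds even when the opponent plays a published, deterministic sequence of actions.
2. **The iterated logarithm suffices.** Against any Markov opponent, our algorithm pays $\log^*H$ only in a term of order $1/\epsilon$ and is polynomial in all other parameters. Its leading term matches the self-play bound of Li & Yang (2023). The sample bound also holds when the learner is confined to an arbitrary known closed class of Markov policies.
3. **The opponent's memory determines the cost.** We give nearly matching bounds for every number $W$ of memory states. About $\log\log H$ bits of memory already force a cost of nearly $\log H$, and further memory adds essentially nothing.
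4. **A length-free variation inequality.** For a $w$-state chain and any $p\in(1,2]$, the expected sum of $p$-th powers of the increments of a bounded Doob martingale is bounded in terms of $w$ and $p$ alone. This inequality replaces the use of stationary policies.

*Table 1. Worst-case episodes to best-respond to a known opponent, with $S\ge10$, $A\ge2$, $B\ge6$, $\epsilon\le1/16$ and the confidence fixed. Here $\tilde\Theta(x)$ hides powers of $\log x$.*

| Opponent | Episodes | Reference |
|---|---|---|
| Stationary (an MDP) | $\Theta(1)$ | Li et al. (2022); Li & Yang (2023) |
| Markov, time-dependent | $\Theta(\log^*H)$ | This work |
| $W$ memory states | $\Theta(\log^*H)+\tilde\Theta(\min\{W,\log H\})$ | This work |
| Any function of past states and actions | $\tilde\Theta(\log H)$ | This work |

The first result shows that the frozen-player reduction of Li & Yang (2023) cannot be horizon-free for all Markov opponents. It does not refute their equilibrium theorem, because a self-play learner may move both players.

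### 1.1. Related Work

**Dependence on horizon.** Wang et al. (2020) and Zhang et al. (2021) obtained polylogarithmic dependence on $H$. Li et al. (2022) removed $H$ at a cost exponential in $S$, and Zhang et al. (2022) made the cost polynomial. Zhou et al. (2026) reached regret $\tilde O(\sqrt{SAK}+S^8A^3)$. They bound the total deviation of the optimal value process using its monotonicity in time, which fails against a time-dependent opponent. Chen (2026) separates horizon-free MDPs from contextual bandits by a factor that grows with $S$. Our lower bound grows with $H$ while $S$ stays fixed.

**Exploration and games.** We follow the two-phase design of Zhang et al. (2022) and Li & Yang (2023). Our alarm probability is a soft form of the escape probability of Kearns & Singh (2002), and our stopping rule resembles that of Kaufmann et al. (2021). Tian et al. (2021) and Liu et al. (2022) study unknown, adversarial opponents and allow polynomial dependence on $H$.

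**Finite-memory tests.** Cover (1969) showed that a time-dependent automaton of constant size can test the bias of a coin. Brody & Verbin (2010), Steinberger (2013) and Steinke et al. (2014) showed that bounded-width programs have sensitivity polylogarithmic in their length. Bounds relative to the acceptance probability appear in Chen et al. (2015). Our variation inequality adapts the collision and random-restriction argument of this literature, and its form is analogous to the $s$-energy bounds of Chazelle (2011). A bound polylogarithmic in the length would reintroduce $\log H$, so we need one in which the length does not appear.

## 2. Preliminaries

**Notations.** We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$. TV and KL denote total variation and relative entropy, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

**Markov decision process.** An episode starts at a fixed state and lasts $H$ steps. Each *pair* $j=(s,a)$ has an unknown law for the next state and a reward in $[-1,1]$. This law does not depend on the step.

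The learner replaces each reward $r$ by $\mathrm{sign}(r)$ with probability $|r|$ and by $0$ otherwise, which preserves $\mathbb Er$ and $\mathbb E|r|$. All trajectories below carry these rounded rewards. Thus $P_j$ is a law on $3S$ outcomes. An *edge* $e=(j,o)$ is a pair together with an outcome, and $P(e)=P_j(o)$. There are $J=SA$ pairs and $D=3S^2A$ edges.

We write $N(j)$ and $N(e)$ for counts within one episode, and $n_j$ for the number of visits to $j$ in all earlier episodes. As usual, successive visits to $j$ read successive entries of an i.i.d. sequence of outcomes.

**Policies.** A *$W$-memory policy* has a memory $m_h\in[W]$ with a fixed initial value. It draws $a_h\sim\pi_h(\cdot\mid s_h,m_h)$ and, after traversing the edge $e_h$, sets $m_{h+1}=f_h(m_h,e_h)$. Both rules may depend on $h$. *Markov* policies are those with $W=1$. The trajectory law is $P^\pi$ and the expected total reward is $V^\pi$. Policy classes are nonempty and closed in the action probabilities, so maxima are attained.

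**Markov game.** A game is an MDP whose actions are pairs $(a,b)\in[A]\times[B]$, chosen simultaneously by the learner and the opponent. Given an opponent $\nu$, let $V^{*,\nu}=\max_\mu V^{\mu,\nu}$, where $\mu$ ranges over all history-dependent policies. An *$\epsilon$-best response* is a policy $\mu$ with $V^{\mu,\nu}\ge V^{*,\nu}-\epsilon$. *Regret* is the sum, over episodes, of the gap in value to the best available policy.

**Alarms.** A *hazard* $\lambda$ assigns a number in $[0,1]$ to each edge. A function of pairs is also regarded as a hazard. At step $h$ an alarm rings with probability $\lambda(e_h)$, so the probability of at least one ring is
$$R_P^\pi(\lambda)=1-\mathbb E_P^\pi\prod_{h=1}^H\big(1-\lambda(e_h)\big).$$
Put $\lambda\oplus\lambda'=1-(1-\lambda)(1-\lambda')$. The map $R_P^\pi$ is monotone, subadditive under $\oplus$, and $H$-Lipschitz in the maximum norm.

## 3. Opponent and Reward Assumptions

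**Assumption 3.1 (Known opponent).** In every episode the opponent uses the same known $W$-memory policy $\nu$. Its memory is updated from the states and both players' actions, all of which the learner observes.

**Assumption 3.2 (Expected boundedness).** For every policy available to the learner, every $h$, and every history up to $s_h$ that has positive probability, $\mathbb E[\sum_{t\ge h}|r_t|\mid\text{history}]\le1$.

Assumption 3.2 is implied by the assumption of the same name in Li & Yang (2023). We treat Assumption 3.1 as a case of a more general restriction: the learner knows a class $\Pi$ of finite-memory policies and may run only members of $\Pi$, during training as well as afterwards.

**Example 1.** A plant switches between two unknown transition kernels according to a known calendar. The calendar is a Markov opponent with $B=2$.

**Example 2.** Several agents each act on their own part of the state, and a central learner sees the full trajectory afterwards. Their memoryless joint policies form a closed class with $W=1$.

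## 4. Technical Overview

The usual $\log H$ comes from doubling. A model fitted to $n$ samples of a transition predicts trajectories that use it about $n$ times. An episode that goes beyond this doubles the count, and there can be $\log H$ doublings.

Exploration, however, needs only one probability per policy: the chance of leaving the well-sampled region. We express this event as an alarm, so that a finite-state machine detects it. Such a machine is a poor statistician. To notice a relative error $\theta$ in a transition, it must use that transition about $\exp(\theta^{-\Omega(1/(SW))})$ times. Once $n$ is large, $n$ samples therefore suffice to predict alarms for $\exp(n^{\Omega(1/(SW))})$ uses. After $\tilde O(SW)$ doublings the counts grow like a tower, and only $\log^*H$ levels remain.

Transitions that have never been seen need separate treatment, because even their order of magnitude is unknown. We do not search over their possible rates. We compute the *smallest* rate that some policy would detect with a given probability, and run that policy. It also detects every larger rate, and no policy is likely to encounter a smaller one.

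The lower bound runs the same mechanism in reverse. The opponent's actions form a program that examines the learner on successive digits of an unknown probability, and a wrong answer ends the episode. Checking a digit takes exponentially many samples. We place the next digit so deep that those samples do not reveal it. An episode has room for $\Omega(\log^*H)$ such questions, and the learner passes only $O(1)$ new ones per attempt on average.

## 5. Algorithm

**Overview.** The inputs are a class $\Pi$ of $W$-memory policies, $\epsilon\le1/10$ and $\delta\in(0,1)$. Phase 1 collects, for each pair, as many samples as any policy in $\Pi$ is likely to use in one episode. Phase 2 refines these samples into an accurate model.

### 5.1. Collecting Initial Samples

Let $\omega=SW+2$. For $0<\theta\le1/2$ define
$$k(\theta)=\big\lfloor\theta^{-1/\omega}/800\big\rfloor,\qquad\kappa(\theta)=\min\{\theta^2,2^{-k(\theta)}\}.$$
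Set $c_0=0$, $\kappa_0=1$ and $\theta_1=1/2$. For $\ell\ge1$ set
$$\theta_{\ell+1}=\min\Big\{\frac{\theta_\ell}2,\,2^{-k(\theta_\ell)/3}\Big\},\quad\kappa_\ell=\kappa(\theta_\ell),\quad\iota_\ell=\ln\frac{16D\ell^2}\delta,\quad c_\ell=\Big\lceil\frac{3\iota_\ell}{\theta_\ell^2}\Big\rceil.$$

The *level* of an edge is the largest $\ell$ such that it has occurred at least $c_\ell$ times. An edge of level $\ell\ge1$ has *weight* $c_\ell/T$, where $T$ is the number of visits to its pair up to and including its $c_\ell$-th occurrence. An edge of level $0$ has weight $0$.

The remaining parameters are
$$b_0=\lceil\log_2(4J)\rceil,\qquad\alpha_0=\frac\epsilon{32J},\qquad\gamma=\frac\epsilon{2048J^2b_0},\qquad L=\min\{\ell:\kappa_\ell\le\gamma/H\},$$
$$\Gamma_1=2J+D\sum_{\ell<L}(1+\kappa_\ell c_{\ell+1}),\qquad K_1=1+\Big\lceil\frac{2(\Gamma_1+\ln(4/\delta))}\gamma\Big\rceil.$$
Let $\mathcal Q$ be the set of multiples of $1/\lceil4HJ/\epsilon\rceil$ in $[0,1]$.

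**Algorithm 1 (Phase 1).** Repeat for $K_1$ episodes:

1. Normalize the weights at each pair to obtain $\bar P_j$, using the uniform law if all weights vanish. Set $\lambda(e)=\kappa_{\mathrm{level}(e)}$.
2. Draw a pair $i$ and a target $\alpha\in\{\alpha_02^{-b}:0\le b<b_0\}$, uniformly and independently.
3. Find the smallest $q\in\mathcal Q$ with $\max_{\pi\in\Pi}R^\pi_{\bar P}(\lambda\oplus q\mathbf 1_i)\ge\alpha$, and run a maximizer. If there is no such $q$, run any member of $\Pi$.

### 5.2. Model Estimation with Initialization

Let $I$ be the least positive integer such that $2^I\ge J\beta/\epsilon^2$, where $\beta=6S\ln(8D(I+1)/\delta)$. Then $I=O(\log(SA/(\epsilon\delta)))$. Set
$$\Gamma_2=JI(1+\beta/\epsilon),\qquad K_2=1+\big\lceil(\Gamma_2+\ln(4/\delta))/\epsilon\big\rceil=\tilde O(S^2A/\epsilon^2).$$

**Algorithm 2 (Phase 2).** Keep all data from Phase 1, and repeat at most $K_2$ times:

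1. Let $\hat P_j$ be the empirical law at $j$, and let $\chi_j=\min\{1,\beta/(\epsilon n_j)\}$. If $n_j=0$, use the uniform law and $\chi_j=1$.
2. If $\max_{\pi\in\Pi}R^\pi_{\hat P}(\chi)\le8\epsilon$, stop. Otherwise run a maximizer for one episode.

Return $\hat P$.

### 5.3. Algorithm for Values and Best Responses

For target accuracy $\epsilon\le1$, let $t=\lceil\log_2(4/\epsilon)\rceil$. Run both phases with accuracy parameter $\epsilon/(128t)$. Let $\hat V^\pi$ be the expectation under $\hat P^\pi$ of the sum of the first $t$ nonzero rewards. Return a maximizer of $\hat V^\pi$ and its estimated value.

In a game, take $\Pi$ to be the class of joint policies $\mu\times\nu$ in which $\mu$ depends on the step, the state, the opponent's memory, and the number of nonzero rewards so far, capped at $t$. These are $W(t+1)$-memory policies. Every maximization above is then a backward induction.

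## 6. Theoretical Guarantee

Let $\Lambda=\min\{SW,\log_2(2H)\}$. The notation $\tilde O$ hides factors polylogarithmic in $S,A,B,\Lambda,1/\epsilon,1/\delta$, and in $K$ for regret. Since $\Lambda\le SW$, these factors are bounded independently of $H$. The factor multiplying $\log^*H$ does not involve $\Lambda$.

**Theorem 6.1 (Learning within a policy class).** *Let $\Pi$ be a known closed class of $W$-memory policies in a time-homogeneous tabular MDP, and let $\epsilon,\delta\in(0,1)$. Running only members of $\Pi$, a learner can achieve each of the following with probability $1-\delta$.*

*(a) It finds $\hat P$ with $\mathrm{TV}(\hat P^\pi,P^\pi)\le\epsilon$ for all $\pi\in\Pi$, using*
$$\tilde O\Big(\frac{S^2A}{\epsilon^2}+\frac{S^4A^3(\Lambda+\log^*H)}\epsilon\Big)$$
*episodes.*

*(b) Under Assumption 3.2 and within the same bound, it estimates $V^\pi$ to within $\epsilon/2$ for all $\pi\in\Pi$, and so finds a policy that is $\epsilon$-optimal in $\Pi$.*

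*(c) Under Assumption 3.2, its regret against $\Pi$ over $K$ episodes is $\tilde O\big(\sqrt{S^2AK}+S^4A^3(\Lambda+\log^*H)\big)$.*

**Theorem 6.2 (Best response).** *Under Assumptions 3.1 and 3.2, with probability $1-\delta$, the algorithm of Section 5.3 returns an $\epsilon$-best response and an estimate of $V^{*,\nu}$ within $\epsilon$. It uses*
$$\tilde O\Big(\frac{S^2AB}{\epsilon^2}+\frac{S^4A^3B^3(\Lambda+\log^*H)}\epsilon\Big)$$
*episodes and $\mathrm{poly}(S,A,B,W,H,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

**Theorem 6.3 (Lower bound).** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $W\ge1$ and $\epsilon\le1/16$, and put*
$$\Lambda_0=\min\{W,\log_2H\},\qquad\Phi=\log^*H+\frac{\Lambda_0}{\log_2^2(2\Lambda_0)}.$$
*There is a $W$-memory opponent and a one-parameter family of time-homogeneous games with $S\le10$, $A=2$ and $B=6$. The rewards are known, deterministic and nonnegative, and they sum to at most one on every trajectory.*

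*Any algorithm that returns an $\epsilon$-best response with probability $2/3$ on every game in the family needs at least $c\Phi/\epsilon$ episodes. The same holds for estimating $V^{*,\nu}$ within $\epsilon$. On the family for $\epsilon=1/16$, the worst-case expected regret is at least $c\min\{K,\Phi\}$. When $W=1$, the opponent is a deterministic sequence of actions.*

The lower bound allows the learner to adapt within episodes and to return any history-dependent policy. Theorems 6.2 and 6.3 together give the last three rows of Table 1.

We now state the lemmas behind Theorem 6.1. Complete proofs are in Appendices A–E, and Theorem 6.3 is proved in Appendix F.

### 6.1. Stability of Alarm Probabilities

**Lemma 6.4 (Variation inequality).** *Let $X_0,\dots,X_n$ be a possibly time-inhomogeneous Markov chain in which $X_0$ is constant and each $X_t$ takes at most $w$ values. Let $G=g(X_n)\in[0,1]$ and $M_t=\mathbb E[G\mid X_t]$. For every integer $k\ge1$,*
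$$\sum_{t=1}^n\mathbb E|M_t-M_{t-1}|^{1+1/k}\le2(321k)^{w-1}\,\mathbb EG.$$

**Lemma 6.5 (Stability).** *Let $Q,Q'$ be kernels with $Q'_j(o)\propto Q_j(o)\exp(\eta(j,o))$. Suppose that each edge has a number $\theta(e)\in(0,1/2]$ with $|\eta(e)|\le\theta(e)$ and $\lambda(e)\ge\kappa(\theta(e))$. Then for every $W$-memory policy and every horizon,*
$$\tfrac18R_Q^\pi(\lambda)\le R_{Q'}^\pi(\lambda)\le8R_Q^\pi(\lambda).$$

The trajectory laws under $Q$ and $Q'$ may be nearly singular, even when stopped at the alarm. A simulation bound in total variation therefore cannot give Lemma 6.5.

### 6.2. Analysis of the Two Phases

Define the deterministic numbers
$$n_j^*=\min\Big\{n\in\mathbb Z_{\ge0}:\max_{\pi\in\Pi}P^\pi\big(N(j)>n\big)\le\epsilon/J\Big\}.$$
They are unknown to the learner and are used only in the analysis.

**Lemma 6.6.** *We have $K_1=\tilde O(S^4A^3(\Lambda+\log^*H)/\epsilon)$. With probability $1-\delta/2$, Phase 1 ends with $n_j\ge n_j^*$ for all $j$.*

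**Lemma 6.7.** *Outside an event of probability $\delta/2$, if Phase 1 ends with $n_j\ge n_j^*$ for all $j$, then Phase 2 returns $\hat P$ with $\mathrm{TV}(\hat P^\pi,P^\pi)\le16\epsilon$ for all $\pi\in\Pi$.*

Applying these two lemmas with $\epsilon/16$ in place of $\epsilon$ proves Theorem 6.1(a).

## 7. Conclusion

Horizon-free learning depends on the learner controlling all the actions. A known Markov opponent is enough to rule it out, and the worst-case price is exactly of order $\log^*H$. As the opponent's memory grows, the price rises to about $\log H$.

We have not determined the optimal powers of $S$, $A$ and $B$. We claim computational efficiency only for the best-response algorithm of Theorem 6.2. Our upper bounds do not cover opponents that are unknown or that change between episodes.

## A. Technical Lemmas

The following three facts are standard.

**Lemma A.1.** *Let $Y_1,\dots,Y_K\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, with $\sum_kY_k\le\Gamma$ always. With probability $1-\delta$, $\sum_k\mathbb E[Y_k\mid\mathcal F_{k-1}]\le2(\Gamma+\ln(1/\delta))$.*

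*Proof.* On $[0,1]$ we have $\exp(-y)\le1-y/2$. Hence $\exp\big(\sum_k(\frac12\mathbb E[Y_k\mid\mathcal F_{k-1}]-Y_k)\big)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma A.2.** *Let $T$ be the time of the $c$-th success in Bernoulli$(p)$ trials, where $p>0$. For $0<\theta\le1$,*
$$\Pr\big(|\ln(c/(Tp))|>\theta\big)\le2\exp(-c\theta^2/3).$$

*Proof.* A violation means either at least $c$ successes in the first $\lfloor c\exp(-\theta)/p\rfloor$ trials, or at most $c$ successes in the first $\lceil c\exp(\theta)/p\rceil$ trials. For a binomial with mean $\mu$, Chernoff's bound on either tail is $\exp(c-\mu)(\mu/c)^c$. This gives $\exp(-c(\theta-1+\exp(-\theta)))$ and $\exp(-c(\exp(\theta)-1-\theta))$ respectively. Each is at most $\exp(-c\theta^2/3)$. ∎

**Lemma A.3.** *Let $\hat p_n$ be the mean of the first $n$ Bernoulli$(p)$ trials. For $m\ge1$ and $x>0$,*
$$\Pr\big(\exists n\ge m:\mathrm{kl}(\hat p_n,p)>x/m\big)\le2\exp(-x).$$

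*Proof.* Assume $0<p<1$, since the other cases are trivial. If an upward violation is possible, some $a\in(p,1)$ has $\mathrm{kl}(a,p)=x/m$. When $n\ge m$ and $\hat p_n\ge a$, the likelihood ratio of Bernoulli$(a)$ to Bernoulli$(p)$ is at least $\exp(x)$. Ville's inequality bounds the probability that this ever happens by $\exp(-x)$. Downward violations are symmetric. ∎

## B. Proofs for Stability

### B.1. Proof of Lemma 6.4

Let $p=1+1/k\le2$. We prove the inequality by induction on $w$, with constant $C_w$ given by $C_1=0$ and $C_w=320k(C_{w-1}+2)$. This suffices, because $C_w+2\le321k(C_{w-1}+2)$. For $w=1$ the martingale is constant.

**A coupling.** Label the values at each time by $[w]$, and fill unused rows of the transition matrices arbitrarily. Let $V_t(x)$ be the expectation of $G$ for the chain started from $x$ at time $t$.

For each $t$ and $x$, draw two successors $Y_t^0(x),Y_t^1(x)$ from row $x$ of the $t$-th matrix, and a fair bit $\sigma_t(x)$. For each $t$, draw one more fair bit $F_t$. All draws are independent. Set
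$$\xi_t(x)=Y_t^{\sigma_t(x)}(x),\qquad X_t=\xi_t(X_{t-1}),$$
and let $X_t'$ be the successor of $X_{t-1}$ that was not selected. Let $\mathcal G_t$ be generated by the draws with index at most $t$. The *restriction* $\rho$ reveals all the $Y$'s, all the $F$'s, and $\sigma_t$ for each $t$ with $F_t=0$.

Call step $t$ *active* if the maps $Y_t^0$ and $Y_t^1$ differ. An active step is *free* if $F_t=1$. It is a *bottleneck* if $F_t=0$ and $\xi_t$ is not onto. Both properties are determined by $\rho$.

If $Y_t^0(x)\ne Y_t^1(x)$, flipping $\sigma_t(x)$ changes exactly one value of $\xi_t$. At most one of the two resulting maps is a bijection. So an active step is free with probability $1/2$ and is a bottleneck with probability at least $1/4$.

Let $K_t$ be the number of free steps after $t$ and before the next bottleneck, or before the end if there is none. It is determined by $\rho$, is independent of $\mathcal G_t$, and satisfies $\Pr(K_t\ge i)\le(2/3)^i$. Hence
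$$\mathbb E(5/4)^{K_t}\le1+\tfrac15\sum_{i\ge1}(5/6)^i=2.\tag{1}$$

**Passing to the restricted chain.** Given $\rho$, the process $X$ is still a Markov chain. Let $V_t^\rho$ be its value functions, and put $M_t^\rho=V_t^\rho(X_t)$. Its increments are
$$\Delta_t^\rho=M_t^\rho-M_{t-1}^\rho=\tfrac12F_t\big(V_t^\rho(X_t)-V_t^\rho(X_t')\big),$$
and they vanish unless $t$ is free. The function $V_t^\rho$ depends only on draws after time $t$ and has mean $V_t$. Therefore
$$\mathbb E[\Delta_t^\rho\mid\mathcal G_t]=\tfrac12F_t\big(V_t(X_t)-V_t(X_t')\big).$$
Given $X_{t-1}$, the variables $X_t$ and $X_t'$ are i.i.d., and $F_t$ is independent of all three. By Jensen's inequality,
$$\mathbb E|M_t-M_{t-1}|^p\le\mathbb E|V_t(X_t)-V_t(X_t')|^p\le8\,\mathbb E\big|\mathbb E[\Delta_t^\rho\mid\mathcal G_t]\big|^p.$$
Hölder's inequality with exponents $p$ and $k+1$ gives
$$\big|\mathbb E[\Delta_t^\rho\mid\mathcal G_t]\big|^p\le\big(\mathbb E(5/4)^{K_t}\big)^{1/k}\,\mathbb E\big[(4/5)^{K_t/k}|\Delta_t^\rho|^p\mid\mathcal G_t\big].$$
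Together with (1), this yields
$$\mathbb E|M_t-M_{t-1}|^p\le16\,\mathbb E\big[(4/5)^{K_t/k}|\Delta_t^\rho|^p\big].\tag{2}$$

**Reducing the width.** Fix $\rho$. Let $\tau_1<\dots<\tau_r$ be the bottlenecks, and put $\tau_0=0$, $\tau_{r+1}=n$ and $U_i=M^\rho_{\tau_{i+1}}-M^\rho_{\tau_i}$.

For $t\in(\tau_i,\tau_{i+1}]$, the increment $\Delta_t^\rho$ is a difference of two conditional expectations of $U_i$. So $\mathbb E[|\Delta_t^\rho|^p\mid\rho]\le4\,\mathbb E[|U_i|^p\mid\rho]$. The free steps in this interval have distinct values of $K_t$, and $\sum_{m\ge0}(4/5)^{m/k}\le5k$. Summing (2) over $t$ gives
$$\sum_t\mathbb E|M_t-M_{t-1}|^p\le320k\;\mathbb E\sum_{i=0}^r|U_i|^p.$$

Given $\rho$, the chain $X_{\tau_0},\dots,X_{\tau_r}$ takes at most $w-1$ values at each time. Apply the induction hypothesis to it with terminal variable $M^\rho_{\tau_r}$. The terms with $i<r$ then contribute at most $C_{w-1}\mathbb E[G\mid\rho]$. The last term contributes at most $\mathbb E[|U_r|\mid\rho]\le2\,\mathbb E[G\mid\rho]$. Averaging over $\rho$ completes the induction. ∎

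### B.2. Proof of Lemma 6.5

Define
$$\varphi(x)=\frac{x^2}2+\sum_{k\ge1}\frac{x^{1+1/k}}{(400k)^\omega}.$$
We claim that for $x\in[0,1]$ and $\theta\in(0,1/2]$,
$$\theta x\le\kappa(\theta)+\varphi(x).\tag{3}$$
Certainly $\theta x\le\theta^2+x^2/2$. It remains to show $\theta x\le2^{-k}+\varphi(x)$ for $k=k(\theta)$. This is clear if $x\le2^{-k}$. Otherwise $k\ge1$ and $x^{1/k}>1/2\ge\theta(400k)^\omega$, so $\theta x$ is at most the $k$-th term of the series.

For $t\in[0,1]$, let $Q_j^t(o)\propto Q_j(o)\exp(t\eta(j,o))$ and $R(t)=R^\pi_{Q^t}(\lambda)$. Run $\pi$ under $Q^t$ and stop at the first ring. We use the following notation.

- $X_h$ is the state and memory after step $h$, or a cemetery value if the alarm has rung. This Markov chain takes at most $\omega-1$ values.
- $G$ is the indicator of a ring, $M_h=\mathbb E[G\mid X_h]$ and $\Delta_h=M_h-M_{h-1}$.
- $\mathcal H_h$ is the history through the choice of $a_h$, and $Z_h=\Delta_h-\mathbb E[\Delta_h\mid\mathcal H_h]=M_h-\mathbb E[M_h\mid\mathcal H_h]\in[-1,1]$.
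- $I_h$ is the indicator that no ring occurs before step $h$.

Differentiating the probability of each stopped trajectory gives
$$R'(t)=\sum_h\mathbb E\big[GI_h\big(\eta(e_h)-\mathbb E[\eta(e_h)\mid\mathcal H_h]\big)\big]=\sum_h\mathbb E\big[I_h\eta(e_h)Z_h\big].$$
By (3),
$$|R'(t)|\le\sum_h\mathbb E[I_h\lambda(e_h)]+\sum_h\mathbb E\varphi(|Z_h|).$$

The first sum equals $R(t)$. For the second, $\sum_h\mathbb EZ_h^2\le\sum_h\mathbb E\Delta_h^2=\mathrm{Var}(G)\le R(t)$. Also $\mathbb E|Z_h|^p\le4\,\mathbb E|\Delta_h|^p$ for $1\le p\le2$. Lemma 6.4 with $w=\omega-1$ now gives
$$\sum_h\mathbb E\varphi(|Z_h|)\le\Big(\frac12+\sum_{k\ge1}\frac{8(321k)^{\omega-2}}{(400k)^\omega}\Big)R(t)\le R(t).$$
Hence $|R'|\le2R$ on $[0,1]$. The lemma follows from Grönwall's inequality and $\exp(2)<8$. ∎

## C. Proofs for Phase 1 (Lemma 6.6)

**Number of episodes.** The definitions give $\theta_\ell\le2^{-\ell}$ and $\kappa_\ell\le4\theta_{\ell+1}^2$. So for all $\ell\ge0$,
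$$\kappa_\ell c_{\ell+1}\le12\iota_{\ell+1}+1.$$

Put $x_\ell=\theta_\ell^{-1/(2\omega)}$ and $\ell_0=\lceil2\omega\log_2(5000\omega)\rceil$. For $\ell\ge\ell_0$ we have $x_\ell\ge5000\omega$, and hence
$$\frac{k(\theta_\ell)}3\ge\frac{x_\ell^2}{2400}-\frac13\ge2\omega x_\ell\ge\log_2\frac2{\theta_\ell}.$$
At these levels $\theta_{\ell+1}=2^{-k(\theta_\ell)/3}$, so
$$x_{\ell+1}\ge2^{x_\ell},\qquad\kappa_\ell\le\theta_{\ell+1}^3,\qquad\kappa_\ell c_{\ell+1}\le3\iota_{\ell+1}2^{-\ell-1}+1.$$

Since $\kappa_\ell\le\min\{2^{-\ell},1/x_\ell\}$, we obtain
$$L\le\min\big\{\lceil\log_2(H/\gamma)\rceil,\ \ell_0+\log^*(H/\gamma)\big\}.$$
Thus $L'=\min\{L,\ell_0\}$ is $\tilde O(\Lambda)$. Using $\log^*(H/\gamma)\le\log^*H+\log^*(1/\gamma)+1$,
$$\Gamma_1=O\big(D(L'\iota_{L'}+L)\big)=\tilde O(S^2A\Lambda)+O(S^2A\log^*H).$$
This gives the stated bound on $K_1$.

**Accuracy of the model.** Call the current weights *accurate* if every edge of level $\ell\ge1$ satisfies $|\ln(\text{weight}/P(e))|\le\theta_\ell$. By Lemma A.2, the weights are accurate at all times except with probability $2D\sum_\ell\exp(-\iota_\ell)\le\delta/4$.

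Fix the start of an episode at which the weights are accurate. Let $u_j$ be the $P_j$-probability of the level-$0$ edges at $j$. Let $P_j^\circ$ be $P_j$ conditioned on the other edges, or the uniform law if there are none. Level-$0$ edges have hazard $1$, so every edge satisfies
$$P(e)(1-\lambda(e))=P^\circ(e)(1-\lambda(e))(1-u_j).$$
Consequently, for every hazard $q$ on pairs,
$$R_P^\pi(\lambda\oplus q)=R_{P^\circ}^\pi(\lambda\oplus u\oplus q).\tag{4}$$
Lemma 6.5 applies to $P^\circ$ and $\bar P$ with every hazard that is at least $\lambda$. To see this, take $\eta=\ln(\text{weight}/P)$ on edges of positive level, and $\eta=0$, $\theta=1/2$ on the others.

**Total progress is bounded.** Call $j$ *short* if $n_j<n_j^*$. Define the progress of an episode by
$$Y=\min\Big\{1,\sum_{e:\,\mathrm{level}(e)<L}\min\{1,\lambda(e)N(e)\}+\sum_{j\text{ short}}\min\{1,N(j)/n_j^*\}\Big\},$$
with levels and shortness evaluated at the start of the episode.

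Consider the episodes that start with a given edge at level $\ell$. Apart from the last, they contain fewer than $c_{\ell+1}$ occurrences of that edge in total. So the edge contributes at most $1+\kappa_\ell c_{\ell+1}$ at this level. In the same way each pair contributes at most $2$. The sum of $Y$ over all episodes is therefore at most $\Gamma_1$.

**Expected progress is at least $\gamma$.** Suppose the weights are accurate and some pair is short. Let $q_j^*=1/n_j^*$ on short pairs and $q^*_j=0$ elsewhere.

By minimality of $n_j^*$, some $\pi\in\Pi$ visits a short pair $j$ at least $n_j^*$ times with probability greater than $\epsilon/J$. For this policy $R_P^\pi(q^*)\ge\epsilon/(2J)$. Let $v$ be $u\oplus q^*$ rounded down to $\mathcal Q$. By (4) and the Lipschitz bound, $R^\pi_{P^\circ}(\lambda\oplus v)\ge\epsilon/(4J)$. Lemma 6.5 then gives $R^\pi_{\bar P}(\lambda\oplus v)\ge\alpha_0$. By subadditivity,
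$$\sum_ig_i\ge\alpha_0,\qquad\text{where }g_i=\max_{\pi\in\Pi}R^\pi_{\bar P}(\lambda\oplus v_i\mathbf 1_i).$$

Let $\alpha(i)$ be the largest target not exceeding $g_i$, or $0$ if there is none. We claim that $\sum_i\alpha(i)\ge\alpha_0/4$. This is clear if some $g_i\ge\alpha_0$. Otherwise, the $g_i$ below the smallest target sum to at most $\alpha_0/2$, and all the others satisfy $\alpha(i)\ge g_i/2$.

If the algorithm draws $(i,\alpha(i))$, it selects some $q\le v_i$. The policy it runs then has $R^\pi_{\bar P}(\lambda\oplus v)\ge\alpha(i)$. By Lemma 6.5, monotonicity and (4), it has $R^\pi_P(\lambda\oplus q^*)\ge\alpha(i)/8$. Averaged over the draw, this alarm probability is at least
$$\frac1{Jb_0}\cdot\frac{\alpha_0}{32}=2\gamma.$$
Edges of level at least $L$ account for at most $H\kappa_L\le\gamma$ of it. Given the trajectory, the remaining hazards ring with probability at most $Y$. So the conditional expectation of $Y$ is at least $\gamma$.

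**Conclusion.** If the weights are always accurate and some pair is still short at the end, the conditional expectations sum to at least $K_1\gamma>2(\Gamma_1+\ln(4/\delta))$. By Lemma A.1 this has probability at most $\delta/4$. ∎

## D. Proofs for Phase 2 (Lemma 6.7)

**Concentration.** Let $\bar n_j=\min\{n_j,2^In_j^*\}$. For each pair with $n_j^*\ge1$, apply Lemma A.3 to each of its edges with $x=\ln(8D(I+1)/\delta)$ and $m=2^in_j^*$, for $0\le i\le I$. These sample sizes are deterministic. Since $\mathrm{kl}(a,b)\ge a\ln(a/b)-a+b$, the relative entropy at a pair is at most the sum of the binary relative entropies of its $3S$ edges. So except with probability $\delta/4$,
$$\mathrm{KL}(\hat P_j\|P_j)\le\beta/\bar n_j\qquad\text{whenever }n_j\ge n_j^*\ge1.\tag{5}$$

Fix an iteration at which (5) holds and no pair is short. Let $\bar\chi_j=\min\{1,\beta/(\epsilon\bar n_j)\}$, with $\bar\chi_j=1$ if $\bar n_j=0$. Call $j$ *saturated* if $n_j\ge2^In_j^*$. Then $\bar\chi\ge\chi$, with equality at unsaturated pairs.

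At saturated pairs, $n_j^*\bar\chi_j\le\epsilon/J$. So under $P$ and any $\pi\in\Pi$, the probability that $\bar\chi$ rings at a saturated pair is at most
$$\sum_{j\text{ saturated}}\big[P^\pi(N(j)>n_j^*)+n_j^*\bar\chi_j\big]\le2\epsilon.\tag{6}$$

**Stopped trajectories.** Fix $\pi\in\Pi$. Because $\bar\chi$ depends only on the pair, we may toss for the alarm before drawing the outcome, and stop if it rings. Let $\hat{\mathsf Q}$ and $\mathsf Q$ be the laws of the stopped trajectory under $\hat P$ and $P$. Put $\hat R=R^\pi_{\hat P}(\bar\chi)$ and $R=R^\pi_P(\bar\chi)$.

No outcome is drawn at a pair with $\bar\chi_j=1$. At every other pair, (5) gives $\mathrm{KL}(\hat P_j\|P_j)\le\epsilon\bar\chi_j$. The expected sum of hazards up to the stop equals the probability of stopping. The chain rule therefore gives
$$\mathrm{KL}(\hat{\mathsf Q}\|\mathsf Q)\le\epsilon\hat R.\tag{7}$$

**The algorithm stops.** If it runs $\pi$, then $\hat R>8\epsilon$. By (7) and data processing, $\mathrm{kl}(\hat R,R)\le\hat R/10$. If $R<\hat R/2$, the left side would be at least $(\ln2-\frac12)\hat R>\hat R/10$. Hence $R\ge4\epsilon$.

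By (6), the alarm rings at an unsaturated pair with probability at least $2\epsilon$. So the variable
$$Y=\min\Big\{1,\sum_{j:\,n_j^*\le n_j<2^In_j^*}\min\{1,\chi_jN(j)\}\Big\}$$
has conditional expectation at least $2\epsilon$.

While $n_j$ lies in one interval $[2^in_j^*,2^{i+1}n_j^*)$, the pair $j$ contributes at most $1+\beta/\epsilon$ in total. Hence the sum of $Y$ over all episodes is at most $\Gamma_2$. Since $2\epsilon K_2>2(\Gamma_2+\ln(4/\delta))$, Lemma A.1 shows that the stopping condition is met, except with additional probability $\delta/4$.

**The output is accurate.** Suppose the stopping condition holds, and take any $\pi\in\Pi$. Under $\hat{\mathsf Q}$, the probability of stopping at an unsaturated pair is at most $8\epsilon$. By (6), (7) and Pinsker's inequality,
$$\hat R\le8\epsilon+2\epsilon+\mathrm{TV}(\hat{\mathsf Q},\mathsf Q)\le10\epsilon+\sqrt{\epsilon\hat R/2}.$$
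Thus $\hat R\le13\epsilon$ and $\mathrm{TV}(\hat{\mathsf Q},\mathsf Q)\le3\epsilon$. For any set $F$ of complete trajectories,
$$\hat P^\pi(F)\le\hat{\mathsf Q}(F)+\hat R\le\mathsf Q(F)+16\epsilon\le P^\pi(F)+16\epsilon.\qquad∎$$

## E. Proofs for Values, Regret and Best Responses

**Proof of Theorem 6.1(b).** Let $U$ be the number of nonzero rewards in an episode, so that $\mathbb EU\le1$. Applying Assumption 3.2 just after the $i$-th nonzero reward gives $\mathbb E(U-i)_+\le\Pr(U\ge i)$. Therefore
$$\mathbb E(U-i+1)_+=\mathbb E(U-i)_++\Pr(U\ge i)\ge2\,\mathbb E(U-i)_+.$$
By induction, $\mathbb E(U-t)_+\le2^{-t}\le\epsilon/4$. So keeping only the first $t$ nonzero rewards changes $V^\pi$ by at most $\epsilon/4$.

The truncated return lies in $[-t,t]$. By Lemmas 6.6 and 6.7, replacing $P$ with $\hat P$ changes its mean by at most $2t\cdot16\epsilon/(128t)=\epsilon/4$. Hence $|\hat V^\pi-V^\pi|\le\epsilon/2$ for all $\pi\in\Pi$. ∎

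**Proof of Theorem 6.1(c).** Set $\Pi_1=\Pi$ and $i_0=\max\{1,\lceil\frac12\log_2(K/(S^2A))\rceil\}$. For $i=1,\dots,i_0$, apply part (b) to $\Pi_i$ with accuracy $2^{-i}$ and confidence parameter $\delta/i_0$. Let $\Pi_{i+1}$ be the members of $\Pi_i$ whose estimates are within $2^{-i}$ of the largest. After round $i_0$, run any surviving policy. Halt whenever $K$ episodes have been played.

Each $\Pi_i$ is closed. If all estimates are accurate, $\Pi_i$ contains an optimal policy and all its members are $4\cdot2^{-i}$-optimal. Round $i$ then has regret
$$\tilde O\big(S^2A\,2^i+S^4A^3(\Lambda+\log^*H)\big).$$
The episodes after round $i_0$ contribute at most $2K2^{-i_0}$. Summing proves the claim. ∎

**Proof of Theorem 6.2.** The learner can track the opponent's memory, so it can run every policy in the class of Section 5.3. The state and the opponent's memory together form a time-inhomogeneous MDP for the learner. The class therefore contains a best response.

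Apply Theorem 6.1(b) with $AB$ actions and memory $W(t+1)$. The extra memory multiplies $\Lambda$ by at most $t+1$, which $\tilde O$ absorbs. Each maximization is a backward induction over $H$ steps and $SW(t+1)$ states. The smallest $q$ in Algorithm 1 is found by binary search. ∎

## F. Proofs for the Lower Bound (Theorem 6.3)

### F.1. Examinations

Fix $n\ge2$ and positive numbers $d_1\le1/8$ and $d_{i+1}\le d_i/4$. For $z\in\{0,1\}^n$, the game contains a coin with bias
$$p_z=\tfrac14+\sum_{i=1}^nz_id_i\in[\tfrac14,\tfrac12].$$
This bias is the only unknown parameter.

A *reader* for digit $i$ is a procedure of fixed duration that flips the coin, ignores the learner's actions and returns a bit. We require two properties.

- **(R1)** For every $z$, under bias $p_z$, reader $i$ returns $z_i$ with probability at least $1-1/(100n)$.
- **(R2)** For every $z$, it makes at most $T_i$ flips in expectation, where $T_id_{i+1}^2\le10^{-5}/n^2$ for $i<n$.

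An episode enters the *examination* with probability $\zeta=16\epsilon$. Otherwise it moves to an absorbing dead state with no reward. In stage $i<n$, the learner guesses a bit, reader $i$ is run, and the episode dies if the two bits differ. In stage $n$, reader $n$ is run, the learner receives $(1+\text{output})/2$, and the episode dies.

**Lemma F.1.** *Let $K\le(n-1)/(30\zeta)$. No algorithm using $K$ episodes finds an $\epsilon$-best response with probability $2/3$ for every $z$. The same holds for estimating the best-response value within $\epsilon$. If $\zeta=1$, the worst-case expected regret over these episodes is at least $K/3$.*

*Proof.* We let the learner see every flip, which can only help it.

**An ideal experiment.** In the *ideal* experiment, stage $i$ uses the bias $p_{(z_1,\dots,z_i,0,\dots,0)}$. Properties (R1) and (R2) still apply. This bias differs from $p_z$ by at most $\frac43d_{i+1}$, and it equals $p_z$ in stage $n$. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, a flip in stage $i<n$ contributes at most $10d_{i+1}^2$ to the relative entropy of the ideal law from the real one.

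By (R2), an episode that enters the examination contributes at most $10^{-4}/n$. All $K$ episodes contribute at most $10^{-4}$. By Pinsker's inequality, the ideal and real laws are within $0.01$ in total variation. This holds both for one episode conditioned on entry and for the whole learning process.

**The learner advances slowly.** Draw $z$ uniformly and run the ideal experiment. Until reader $i$ is first run, the likelihood of the observations does not depend on $z_i,\dots,z_n$. So the first guess ever made in stage $i$ is wrong with probability $1/2$. By (R1), the episode then dies in that stage with overall conditional probability at least $1/3$.

Each episode therefore enters at most $3\zeta$ new stages in expectation. By Markov's inequality, stage $n-1$ is ever entered with probability at most $3\zeta K/(n-1)\le0.1$. If it is not entered, then $(z_{n-1},z_n)$ is uniform given the observations and the other digits.

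**No answer serves both values of a digit.** Put $y=(1+z_n)/2$. By (R1), the best-response value in the real game lies in $[0.99\zeta y,\ \zeta(y+0.01)]$. The intervals for $z_n=0$ and $z_n=1$ are more than $2\epsilon$ apart. So no estimate is correct for both.

For a policy, let $x$ be the probability, given entry, that it reaches stage $n-1$ and guesses $z_{n-1}$. Its value is at most $\zeta(x+0.01)(y+0.01)$. An $\epsilon$-best response has value at least $\zeta(0.99y-1/16)$, which forces $x\ge0.8$. In the ideal experiment, the law of the trajectory up to this guess does not depend on $z_{n-1}$. For two instances that differ only in $z_{n-1}$, the two values of $x$ therefore sum to at most $1.02$. So no policy is an $\epsilon$-best response in both.

For either task, the success probability averaged over $z$ is at most $0.1+0.5+0.01<2/3$.

Finally, let $\zeta=1$. With probability at least $0.89$, averaged over $z$, the learner receives no reward at all. The best-response value is at least $0.49$. The average regret is thus at least $(0.49-0.11)K\ge K/3$. ∎

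Both constructions below use the same thresholds. For nonzero $y\in\{0,1\}^i$, let
$$t_y=\tfrac14+\sum_{l\le i}y_ld_l-\tfrac13d_i\in[\tfrac14,\tfrac12].$$
Since $\sum_{l>i}d_l\le d_i/3$ for every $i$, we have, in lexicographic order,
$$p_z\ge t_y+\tfrac13d_i\ \text{ if }(z_1,\dots,z_i)\ge y,\qquad p_z\le t_y-\tfrac13d_i\ \text{ otherwise.}\tag{8}$$

### F.2. A Deterministic Sequence of Actions

The game has a start state, a dead state, and eight states holding three bits $(c,o,x)$. The examination begins at $(0,0,1)$. The learner's action is a bit $a$. The opponent's six actions are instructions:

| Instruction | Effect |
|---|---|
| GUESS | $c\leftarrow a$ |
| FLIP | $x\leftarrow x\wedge\text{coin}$ |
| OR | $o\leftarrow o\vee x$, then $x\leftarrow1$ |
| XOR | $c\leftarrow c+o\bmod2$, then $o\leftarrow0$ |
| CHECK | die if $c=1$ |
| PAY | receive $(1+c)/2$ and die |

This game is time-homogeneous, and every trajectory has total reward at most one.

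**A threshold test.** We use a run test in the style of Cover (1969). Given a threshold $t$ and an integer $\ell$, repeat the following $\lceil t^{-\ell}\rceil$ times: $\ell$ FLIPs and then one OR. Afterwards $o=1$ exactly when some run came up all heads.

Let $p$ be the bias and $d>0$. If $p\ge t+d$, then $o=0$ with probability at most $\exp(-(p/t)^\ell)\le\exp(-d\ell)$. If $p\le t-d$, then $o=1$ with probability at most $2(p/t)^\ell\le2\exp(-d\ell)$.

**The readers.** Set $d_1=1/(100n)$, $\ell_i=d_i^{-2}$ and $d_{i+1}=16^{-\ell_i}$. For each nonzero $y\in\{0,1\}^i$, reader $i$ runs the test with threshold $t_y$ and run length $\ell_i$, followed by XOR.

By (8), each test errs with probability at most $2\exp(-1/(3d_i))\le2\exp(-33n)$. If none errs, the number of positive tests is the integer with binary expansion $z_1\cdots z_i$. Its parity is $z_i$. A union bound over at most $2^n$ tests gives (R1).

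The reader lasts at most $2^n\big(4^{\ell_i}(\ell_i+1)+1\big)\le16^{\ell_i}$ steps. Taking $T_i=16^{\ell_i}$ gives $T_id_{i+1}^2=16^{-\ell_i}$, which proves (R2).

**The opponent.** After the entry step, it plays GUESS, reader $i$ and CHECK for each $i<n$. It then plays reader $n$ and PAY. Each reader adds its output to $c$ modulo $2$, and surviving a CHECK leaves $c=0$. So this sequence implements the examination.

We have $\ell_1=10^4n^2$ and $\ell_{i+1}=256^{\ell_i}$. The total length is at most $256^{\ell_n}$, whose iterated logarithm is $O(n)$. Any remaining steps are spent in the dead state. Hence, for all large $H$, we can take
$$n=\Omega(\log^*H).\tag{9}$$

*Remark F.2.* Two opponent actions suffice. Store an instruction pointer in the state, let one action advance it, and let the other execute the current instruction. This uses at most $60$ states and multiplies the length by at most six. So the lower bound $\Omega(\log^*H/\epsilon)$ also holds for Example 1.

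### F.3. An Opponent with Memory

Here the game has a start state, a dead state and two live states, which display a bit. The opponent can flip the coin and display it, display $0$, display $1$, end the episode, pay $1/2$ and end it, or pay $1$ and end it. The learner's guess and all computation are kept in the opponent's memory.

A *routine* lasts a fixed number of steps and returns a bit. Its *width* is the largest number of memory values it needs at any one time. Memory labels can be reused at different times, because the update rule depends on the step.

**Widths add under composition.** Consider a program of width $a$ that proceeds in rounds. In each round it may, depending on its memory, call a routine of width $b$. Divide each round into $a$ time slots, one for each memory value. A program holding value $m$ idles until slot $m$, makes its call there, and then idles holding its updated value.

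During the call it need not store $m$, because the time identifies it. The memory values are thus $a$ waiting values, $a$ finished values and the $b$ values of the routine. The total width is at most $2a+b$, and each round lasts $a$ times as long as a call. Idling uses no flips.

**A threshold test with few flips.** We use recursive amplification, in the spirit of Valiant (1984). Fix $t=t_y$ for a nonzero $y\in\{0,1\}^l$, and let $r=\lceil\log_2(3/d_l)\rceil$.

Routine $C_0$ takes one step. It flips the coin with probability $1/2$, displays $1$ with probability $(1-t)/2$, and displays $0$ otherwise. It returns $1$ with probability $(1+\beta_0)/2$, where $\beta_0=p_z-t$. By (8), $|\beta_0|\ge2^{-r}$.

Routine $C_{s+1}$ calls $C_s$ in pairs, up to $r$ pairs. It returns the value of the first pair that agrees and makes no further calls. If no pair agrees, it returns the last result, which is then a fair bit by symmetry. Each pair agrees with probability at least $1/2$, so it makes at most four calls in expectation. If $C_s$ returns $1$ with probability $(1+\beta_s)/2$, then
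$$\beta_{s+1}=(1-\eta_s)\frac{2\beta_s}{1+\beta_s^2},\qquad\eta_s=\Big(\frac{1-\beta_s^2}2\Big)^r\le2^{-r}.$$
The sign is preserved, and $1/|\beta_{s+1}|\le(1-2^{-r})^{-1}(1/|\beta_s|+1)/2$. By induction,
$$1/|\beta_r|\le(1-2^{-r})^{-r}\big(2^{-r}/|\beta_0|+1\big)\le4.$$

The test returns the majority of $1000n+1$ calls to $C_r$. By Hoeffding's inequality it errs with probability at most $\exp(-31n)$. It has width $O(r+n)$ and duration $O(n^2)\cdot(O(r))^r$. It makes $O(n4^r)=O(n/d_l^2)$ flips in expectation.

**The readers.** Reader $i$ considers each $y\in\{0,1\}^i$ in turn. For $l=1,\dots,i$, it runs the test with threshold $t_{(y_1,\dots,y_{l-1},1)}$. As soon as an answer differs from $y_l$, it idles through the remaining tests for this $y$. If all answers match, it records $y_i$. At the end it returns the recorded bit, which is initially $0$. The time identifies $y$ and $l$, so this outer program has constant width, including the stored guess.

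When $y$ agrees with $z$ before position $l$, the correct answer to test $l$ is $z_l$, by (8). So if no test errs, only $y=(z_1,\dots,z_i)$ passes. A union bound over at most $n2^n$ tests gives (R1).

Exactly $2^{i-l+1}$ strings $y$ agree with $z$ before position $l$. Any other string reaches test $l$ with probability at most $\exp(-31n)$. The expected number of flips is therefore
$$T_i=O\Big(\sum_{l\le i}2^{i-l}\,\frac n{d_l^2}\Big)=O\Big(\frac n{d_i^2}\Big).$$
Taking $d_i=(Cn^2)^{-i}$ for a large absolute constant $C$ gives (R2).

With this choice $r=O(n\log n)$. The whole examination has width $O(n\log n)$ and duration $\exp(O(n\log^2n))$. Whenever $\Lambda_0$ exceeds an absolute constant, we can therefore take
$$n=\Omega\big(\Lambda_0/\log^2\Lambda_0\big).\tag{10}$$

**Proof of Theorem 6.3.** A deterministic sequence of actions is a $W$-memory policy for every $W$. Use whichever of the two constructions gives the larger $n$, taking the first when $W=1$. By (9) and (10), $n=\Omega(\Phi)$. Choose $H_0$ so that $n\ge31$. Lemma F.1 then gives both sample lower bounds. It also gives the regret bound, since expected regret is nondecreasing in the number of episodes. ∎
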